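\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\uno}{{\mathbf 1}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cS}{{\mathcal S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\Large\textbf{Total dual integrality and the minor inequalities in the Set Covering Polyhedron of Circular Matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}
We prove that, for every circular matrix, the boolean inequalities and the remaining facet defining inequalities of the set covering polyhedron, written with coprime integer coefficients, form a totally dual integral system. An integral optimal dual solution can be found in polynomial time. For a circulant matrix $C_n^k$, we show that the boolean, rank and minor inequalities describe the polyhedron if and only if $4n<(k+1)(3\lfloor n/k\rfloor+5)$, and that they are then totally dual integral. In particular, the description of the polyhedron of $C_{sk}^k$ that Bianchi, Nasini and Tolomei gave for $s=2,3$ holds for all $k$ exactly when $s\leq 5$.
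\end{abstract}

\section{Introduction}

Given a $0,1$ matrix $A$ with $n$ columns and a vector $c\in\Z^n$, the \emph{weighted set covering problem} asks for
\[
\min\{cx:\ Ax\geq\uno,\ x\in\{0,1\}^n\}.
\]
The convex hull $Q(A)$ of its feasible solutions is the \emph{set covering polyhedron}. A linear description of $Q(A)$ gives a min-max formula for the problem, in which the dual variables may be fractional. The description is \emph{totally dual integral} (TDI) if they can be chosen integral for every $c\in\Z^n$ \cite{EG}. For the matching polytope, this strengthening of Edmonds' description is the theorem of Cunningham and Marsh \cite{CM}. For set covering it can fail even when the linear relaxation is integral \cite{Sey}.

Cornu\'ejols and Novick \cite{CN} determined the circulant matrices $C_n^k$ whose relaxation is integral, and Aguilera \cite{Ag} characterized the circulant minors of $C_n^k$. These minors give rise to the \emph{minor inequalities} \cite{AB,BNT1}, whose coefficients are $1$ and $2$. Together with the boolean and rank inequalities, they describe $Q(C_n^3)$, by a result of Bouchakour et al.\ \cite{Bou}. Bianchi, Nasini and Tolomei \cite{BNT2} proved the same for $Q(C_{2k}^k)$ and $Q(C_{3k}^k)$.

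Tolomei and Torres \cite{TT} then found a facet of $Q(C_{59}^4)$ with coefficients $2$ and $3$, so minor inequalities do not always suffice. The most general description we know of is due to Bianchi, Nasini, Tolomei and Torres \cite{BNTT1} (see also \cite{Tor}). Following the work of Eisenbrand, Oriolo, Stauffer and Ventura \cite{EOSV} on packing, they described the set covering polyhedron of every circular matrix by means of \emph{minor related row family inequalities}. On the primal side, Gijswijt \cite{Gij} proved an integer decomposition property for polyhedra defined by circular matrices. These results do not provide integral dual solutions.

In this paper we strengthen the descriptions in \cite{BNT2} and \cite{BNTT1} to an integral min-max theorem. For every circular matrix, the boolean inequalities and the remaining facets, written with coprime integer coefficients, form a TDI system. An integral optimal dual solution with at most $n$ nonzero entries can be computed in polynomial time (Theorems \ref{lex} and \ref{tdi}). We also determine the exact range of the main theorem of \cite{BNT2}: the boolean, rank and minor inequalities describe $Q(C_n^k)$ if and only if
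\[
4n<(k+1)\left(3\left\lfloor \frac nk\right\rfloor+5\right),
\]
and in that case they are TDI (Theorem \ref{range}).

\section{Notation and preliminary results}

Columns are indexed by $\Z_n$. For $S\subseteq\Z_n$, we write $\chi^S$ for its incidence vector and $x(S)=\sum_{i\in S}x_i$. The unit vectors are denoted by $e^i$. We identify a $0,1$ vector with its support. A \emph{cover} of $A$ is a $0,1$ vector $x$ with $Ax\geq\uno$.

A matrix is \emph{circular} if each row is the reduction modulo $n$ of an interval of integers $[p,q)$ with $2\leq q-p\leq n-1$. Any such interval is a \emph{lift} of the row. Throughout, $A$ is a circular matrix in which no row contains another one; deleting a row that contains another does not change the covers. For $2\leq k\leq n-1$, the \emph{circulant} matrix $C_n^k$ has the rows $C^i=[i,i+k)$, $i\in\Z_n$.

We mostly work with
\[
Q^+(A)=Q(A)+\R^n_+=\mathrm{conv}\{x\in\Z^n_+:Ax\geq\uno\}.
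\]
Let $\cS(A)$ be the system of facet defining inequalities $ax\geq\alpha$ of $Q^+(A)$, each scaled so that the entries of $a$ are coprime integers. The inequalities $x\geq 0$ and $Ax\geq\uno$ are called \emph{boolean}. The upper bounds $x\leq\uno$ are also called boolean when we speak of $Q(A)$. The \emph{rank} inequality bounds $\uno x$ from below by the minimum size of a cover.

The vectors $\uno$ and $\uno-e^i$ are covers, so $Q(A)$ is full dimensional and $x_i\geq0$ belongs to $\cS(A)$. The complement of a row together with any one element of that row is also a cover, so the rows belong to $\cS(A)$ as well.

\begin{remark}\label{basic}
\begin{enumerate}
\item If $[p,q)$ and $[p',q')$ are lifts of rows and $q\leq q'$, then $p\leq p'$.
\item At a minimal cover, every boolean inequality has slack $0$ or $1$.
\end{enumerate}
\end{remark}

Item 1 holds because no row contains another. For item 2, suppose that a minimal cover has three elements $i<j<l$ in a lift of a row. Some row meets the cover only in $j$. That row has a lift inside $(i,l)$, so it is properly contained in the first one, which is impossible.

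For $c\in\R^n_+$, let $\tau(c)$ be the minimum of $cx$ over $Q^+(A)$, and let $F(c)$ be the face where it is attained. The \emph{normal cone} of a nonempty face $F$ is
\[
\cN(F)=\{c\in\R^n_+:F\subseteq F(c)\}.
\]
Its extreme rays are spanned exactly by the coefficient vectors of the inequalities of $\cS(A)$ that are tight on $F$. Every $c$ lies in the relative interior of $\cN(F(c))$.

Put $P=\{x\in\R^n_+:Ax\geq\uno\}$ and $P_t=\{x\in P:\uno x=t\}$. The next fact goes back to Bartholdi, Orlin and Ratliff \cite{BOR}; see \cite[Lemma 3.1]{BNTT1}.

\begin{lemma}[\cite{BOR,BNTT1}]\label{slices}
For every integer $t$, the polytope $P_t$ is integral. In particular, $P_t\subseteq Q^+(A)$.
\end{lemma}

We now turn to minors. The \emph{minor of $C_n^k$ on} a nonempty set $V\subseteq\Z_n$ is obtained by deleting the columns outside $V$ and keeping one copy of each minimal row. Let $n'=|V|$, and list the integers whose residues lie in $V$ as an increasing sequence $(v_i)_{i\in\Z}$, so that $v_{i+n'}=v_i+n$. For an integer $k'\geq0$, consider the condition
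\begin{equation}\label{interlace}
v_{i+k'}\leq v_i+k<v_{i+k'+1}\qquad\text{for all } i.
\end{equation}
If it holds, the row $C^{v_i+1}$ splits into $(v_i,v_{i+k'}]$ and $(v_{i+k'},v_i+k]$. The intervals of the first kind cover every column $k'$ times. Those of the second kind are pairwise disjoint and avoid $V$. Calling their union $W$, we get
\begin{equation}\label{rowsum}
\sum_{v\in V}x(C^{v+1})=k'\,\uno x+x(W)\qquad\text{for all }x\in\R^n.
\end{equation}

The following lemma restates results of \cite{Ag} (see also \cite{BNTT2}). We include a short proof of the form we need.

\begin{lemma}\label{minors}
Let $1\leq k'<n'$.
\begin{enumerate}
\item The minor of $C_n^k$ on $V$ is isomorphic to $C_{n'}^{k'}$ if and only if (\ref{interlace}) holds.
\item $C_n^k$ has a minor isomorphic to $C_{n'}^{k'}$ if and only if $k'n\leq kn'$ and $(k+1)n'\leq(k'+1)n$.
\end{enumerate}
\end{lemma}

\begin{proof}
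Assume (\ref{interlace}). Every row $C^h$ with $v_i<h\leq v_{i+1}$ contains $v_{i+1},\dots,v_{i+k'}$, and $C^{v_i+1}$ contains no other element of $V$. So the minor is $C_{n'}^{k'}$.

Conversely, if the minor is isomorphic to $C_{n'}^{k'}$, its rows are all the $n'$ cyclic intervals of $V$ of size $k'$. The row $C^{v_i+1}$ contains at least $k'$ elements of $V$, which gives the first inequality in (\ref{interlace}). Some row has a lift inside $(v_i,v_{i+k'+1})$, which gives the second.

For item 2, necessity follows by summing $v_{i+k'}-v_i\leq k$ and $v_{i+k'+1}-v_i\geq k+1$ over a period. For sufficiency, the two conditions imply $k'\leq k$ and $n'\leq n$, and $v_i=\lfloor in/n'\rfloor$ satisfies (\ref{interlace}).
\end{proof}

For a minor isomorphic to $C_{n'}^{k'}$, the set $W$ consists of the columns that lie in $k'+1$ of the rows in (\ref{rowsum}). This is the set associated with the minor in \cite{BNT1,BNT2}; compare the proof of Theorem 3.6 in \cite{TT}. The corresponding \emph{minor inequality} is
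\begin{equation}\label{minorineq}
\uno x+x(W)\geq\left\lceil\frac{n'}{k'}\right\rceil .
\end{equation}
It is valid for all covers, by (\ref{rowsum}).

Our aim is to write every integral $c$ as an integral combination of facets that are tight on $F(c)$. Remark \ref{basic} will allow us to subtract boolean inequalities from $c$ in integral amounts, so the difficulty lies in the faces on which none of them is tight. In Section 3 we show that the normal cones of these faces are cones of circulations. In Section 4 we deduce total dual integrality. In Section 5 we specialize to circulant matrices.

\section{Properties of faces of $Q^+(A)$}

A nonempty proper face of $Q^+(A)$ is \emph{non boolean} if no boolean inequality is tight on all of it.

\begin{lemma}\label{twoslices}
Let $F$ be a non boolean face. Then either $\cN(F)=\R_+\uno$, or there is an integer $\beta\geq1$ such that $F_0=F\cap P_\beta$ and $F_1=F\cap P_{\beta+1}$ are nonempty and $F=\mathrm{conv}(F_0\cup F_1)$.
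\end{lemma}

\begin{proof}
Every relative interior point of $F$ is an interior point of $P$. Suppose that one of them has an integral coordinate sum $t$. By Lemma \ref{slices}, $Q^+(A)$ contains a neighbourhood of this point in the hyperplane $\uno x=t$. Every $c\in\cN(F)$ is then constant on that hyperplane, so $\cN(F)=\R_+\uno$.

Otherwise, by convexity, there is an integer $\beta$ with $\beta<\uno x<\beta+1$ on the relative interior of $F$. Then $F$ is bounded. Its vertices are covers of size $\beta$ or $\beta+1$, and both sizes occur.
\end{proof}

In the second case we call $F$ a \emph{$\beta$-face}. For the rest of this section we fix a $\beta$-face $F$, and points $x^0$ and $x^1$ in the relative interiors of $F_0$ and $F_1$.

As in \cite{BOR,EOSV,BNTT1}, we represent boolean inequalities by arcs on the node set $\Z_n$. The row $[p,q)$ gives the \emph{row arc} $(p,q)$, and $x_i\geq0$ gives the \emph{short arc} $(i,i+1)$. For $\ell=0,1$, let $E_\ell$ be the set of arcs whose inequalities are tight at $x^\ell$, or equivalently on $F_\ell$. Since $F$ is non boolean,
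\begin{equation}\label{disjoint}
E_0\cap E_1=\emptyset .
\end{equation}
Let $H$ be the digraph formed by the arcs of $E_0$, called \emph{forward}, and the reversals of the arcs of $E_1$, called \emph{backward}.

Define $y^\ell:\Z\to\R$ by $y^\ell(0)=0$ and $y^\ell(i+1)-y^\ell(i)=x^\ell_i$. This function is nondecreasing, and $y^\ell(i+n)=y^\ell(i)+\beta+\ell$. We lift walks in $H$ to $\Z$: the arc of an interval $[p,q)$ moves by $q-p$ if it is forward, and by $p-q$ if it is backward.

Item 2 below is the counterpart, for faces, of the elimination of reverse row arcs in \cite{BNTT1}.

\begin{lemma}\label{norows}
\begin{enumerate}
\item Every arc of $H$ lies on a dicycle.
\item $E_1$ contains no row arc.
\end{enumerate}
\end{lemma}

\begin{proof}
If item 1 fails, there is a node set $T$ that some arc of $H$ enters and no arc of $H$ leaves. Put $d_i=\chi^T_{i+1}-\chi^T_i$. Then $\uno d=0$, and $d([p,q))=\chi^T_q-\chi^T_p$ is nonnegative for $(p,q)\in E_0$ and nonpositive for $(p,q)\in E_1$. Hence, for small $\varepsilon>0$,
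\[
x^0+\varepsilon d\in P_\beta\qquad\text{and}\qquad x^1-\varepsilon d\in P_{\beta+1}.
\]
These points belong to $Q^+(A)$ and their midpoint belongs to $F$, so they lie in $F_0$ and $F_1$ respectively. Therefore $d([p,q))=0$ for all $(p,q)\in E_0\cup E_1$. This contradicts the existence of an arc entering $T$.

For item 2, suppose that $H$ has a backward row arc. Take a dicycle through it, and lift it to a walk from $v$ to $v+hn$. By (\ref{disjoint}), the function $y^1-y^0$ increases strictly along every arc of $H$. Its total increase is $h$, so $h\geq1$. Then $y^0$ increases by $h\beta>0$ along the walk. Only forward row arcs increase $y^0$, so the dicycle contains one.

It follows that the dicycle contains a forward row arc from $p$ to $q$, followed by zero or more short arcs, followed by a backward row arc from $q'$ to $p'$. We take $p,q,q',p'$ along one lift. The short arcs are all forward or all backward, since a change of direction would contradict (\ref{disjoint}).

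If $q\leq q'$, then $y^0(q')=y^0(q)$, and $p\leq p'$ by Remark \ref{basic}. Thus
\[
y^0(q')-y^0(p')\leq y^0(q)-y^0(p)=1,
\]
and $(p',q')\in E_0\cap E_1$. If $q'<q$, then $y^1(q)=y^1(q')$ and $p'\leq p$. Thus
\[
y^1(q)-y^1(p)\leq y^1(q')-y^1(p')=1,
\]
and $(p,q)\in E_0\cap E_1$. Both cases contradict (\ref{disjoint}).
\end{proof}

Let $U=\{i:x^1_i=0\}$. The backward arcs of $H$ are now exactly the arcs $(i+1,i)$ with $i\in U$. Moreover, $U\neq\Z_n$, and $x^0_i>0$ for every $i\in U$. Define
\[
K=\{\sigma\in\R^n_+:\ \sigma_i=0\text{ for } i\notin U,\ \text{ and } x^0\text{ minimizes }\sigma x\text{ over }P_\beta\}.
\]
All circulations below are nonnegative.

\begin{lemma}\label{cone}
\begin{enumerate}
\item The map $\sigma\mapsto\sigma+(\sigma x^0)\uno$ is a bijection from $K$ to $\cN(F)$. A vector of $K$ is integral if and only if its image is integral.
\item A vector $\sigma$ supported on $U$ belongs to $K$ if and only if some circulation in $H$ has value $\sigma_i$ on the backward arc $(i+1,i)$ for every $i\in U$.
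\end{enumerate}
\end{lemma}

\begin{proof}
Let $c\in\cN(F)$. Since $x^1$ minimizes $cx$ over $P_{\beta+1}$, linear programming duality and Lemma \ref{norows} give $c=\sigma+\lambda\uno$, where $\sigma\geq0$ is supported on $U$. From $cx^0=cx^1$ we obtain $\lambda=\sigma x^0$. Since $x^0$ minimizes $cx$ over $P_\beta$, we have $\sigma\in K$.

Conversely, let $\sigma\in K$, $\lambda=\sigma x^0\geq0$ and $c=\sigma+\lambda\uno$. Then $cx^0=cx^1=\lambda(\beta+1)$. Every cover of size at least $\beta+1$ costs at least this much. If a cover of size at most $\beta$ cost less, the segment joining it to $x^1$ would meet $P_\beta$ in a point cheaper than $x^0$, contrary to $\sigma\in K$. So $F(c)$ contains $x^0$ and $x^1$. It therefore contains $F_0$, $F_1$ and $F$.

For $i\notin U$ we have $c_i=\lambda$. Hence the map is injective, and $\sigma$ is integral whenever $c$ is. If $\sigma$ is integral, then so is $\lambda$, which is the minimum of $\sigma x$ over the integral polytope $P_\beta$. This proves item 1.

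By duality, $x^0$ minimizes $\sigma x$ over $P_\beta$ if and only if there is $u\geq0$ such that
\[
w=\sum_{(p,q)\in E_0}u_{pq}\,\chi^{[p,q)}-\sigma
\]
is a multiple of $\uno$. Place $u$ on the forward arcs and $\sigma$ on the backward arcs. The net flow out of a node $v$ is $w_v-w_{v-1}$, and item 2 follows.
\end{proof}

Different circulations in $H$ may give the same $\sigma$, so a dicycle of $H$ need not give an extreme ray of $K$. We remove this ambiguity by changing the digraph. For $i\in U$, let
\[
R(i)=\{j\in U:\ \text{the node $j+1$ is reachable from the node $i$ by forward arcs}\},
\]
where paths without arcs are allowed. By Lemma \ref{norows}, these sets are nonempty and their union is $U$.

\begin{lemma}\label{laminar}
If $R(i)\cap R(i')\neq\emptyset$, then one of the two sets contains the other.
\end{lemma}

\begin{proof}
Take forward paths from $i$ and from $i'$ to a common node. Lift them so that they end at the same integer, and keep the names $i$ and $i'$ for their initial nodes. We may assume that $y^0(i)\leq y^0(i')$.

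Along a forward arc, $y^0$ increases by $0$ or $1$. Hence $y^0(i')-y^0(i)$ is an integer, and the path from $i$ has a node $v$ with $y^0(v)=y^0(i')$. Since $x^0_{i'}>0$, we have $y^0(i'+1)>y^0(v)$, and so $v\leq i'$. The vector $x^0$ vanishes on $[v,i')$, so forward short arcs lead from $v$ to $i'$. Thus $i'$ is reachable from $i$ by forward arcs, and $R(i')\subseteq R(i)$.
\end{proof}

\begin{theorem}\label{circulation}
For every $\beta$-face $F$ there are a digraph $G$ and a linear bijection from the cone of circulations in $G$ to $\cN(F)$, such that a circulation is integral if and only if its image is integral.
\end{theorem}

\begin{proof}
We use the usual forest representation \cite{EG} of the laminar family $\mathcal L=\{R(i):i\in U\}$. The digraph $G$ has two nodes $i^-$ and $i^+$ for each $i\in U$, and one node for each member of $\mathcal L$. Its arcs are:
\begin{itemize}
\item a \emph{special} arc $(i^-,i^+)$ for each $i\in U$;
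\item the arc $(i^+,R(i))$ for each $i\in U$;
\item the arc $(R,R')$ whenever $R$ is the smallest member of $\mathcal L$ properly containing $R'\in\mathcal L$;
\item the arc $(R,j^-)$ whenever $R$ is the smallest member of $\mathcal L$ containing $j$.
\end{itemize}
The arcs that are not special form a forest in the undirected sense. This forest contains a dipath from $i^+$ to $j^-$ if and only if $j\in R(i)$.

Consider the cyclic sequences $(i_1,\dots,i_m)$ in $U$ with $i_{l+1}\in R(i_l)$ for all $l$. They are exactly the sequences of special arcs along closed walks of $G$. They are also exactly the sequences of backward arcs along those closed walks of $H$ that use such an arc. Since circulations decompose into dicycles, Lemma \ref{cone} shows that restriction to the special arcs maps the circulations in $G$ onto $K$.

The values of a circulation on a forest are integral linear combinations of its values on the other arcs. So this restriction is injective, and it preserves integrality in both directions. It remains to compose it with the map in item 1 of Lemma \ref{cone}.
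\end{proof}

The first nonzero integral point on an extreme ray of a cone of circulations is the incidence vector of a simple dicycle. This gives the following consequence, in which the form (\ref{facetform}) of the facets is known from \cite{BNTT1}.

\begin{corollary}\label{facets}
Under the bijection of Theorem \ref{circulation}, the inequalities of $\cS(A)$ that are tight on $F$ correspond to the incidence vectors of the simple dicycles of $G$. Each of them has the form
\begin{equation}\label{facetform}
r\,\uno x+x(W)\geq r(\beta+1),
\end{equation}
where $\emptyset\neq W\subseteq U$ and $r=x^0(W)$ is a positive integer.
\end{corollary}

\begin{remark}\label{bounded}
By Lemma \ref{twoslices} and Corollary \ref{facets}, a non boolean inequality of $\cS(A)$ is the rank inequality or has the form (\ref{facetform}). Its coefficients are positive, so its facet is a convex hull of covers. Hence it also defines a facet of $Q(A)$.
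\end{remark}

\section{Total dual integrality of the facets of $Q^+(A)$}

We build a dual solution by subtracting from $c$ the largest possible multiple of one facet at a time. This is the pulling procedure from the theory of compressed polytopes, where $0,1$ slacks yield unimodular triangulations \cite{Sul}. The relation between such triangulations and TDI systems is discussed in \cite{OS}. Here Remark \ref{basic} provides $0,1$ slacks for the boolean inequalities, and Theorem \ref{circulation} deals with the others.

\begin{lemma}\label{step}
Let $c\in\Z^n_+$ be nonzero, let $F=F(c)$, and let $ax\geq\alpha$ be an inequality of $\cS(A)$ that is tight on $F$. Assume that this inequality is boolean or that $F$ is non boolean. Then
\[
\theta=\max\{t:\ c-ta\in\cN(F)\}
\]
is a positive integer.
\end{lemma}

\begin{proof}
The maximum exists because $\cN(F)$ is closed and contained in $\R^n_+$. It is positive because $a\in\cN(F)$ and $c$ is in the relative interior of $\cN(F)$.

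Suppose that $ax\geq\alpha$ is boolean. On $F$ we have $(c-ta)x=\tau(c)-t\alpha$. Therefore $c-ta\in\cN(F)$ if and only if
\[
ta_i\leq c_i\ \text{ for all } i,\qquad t(ax-\alpha)\leq cx-\tau(c)\ \text{ for all minimal covers }x.
\]
In each of these conditions the right hand side is an integer and, by Remark \ref{basic}, the coefficient of $t$ is $0$ or $1$. So $\theta$ is an integer.

Now let $F$ be non boolean. If $\cN(F)=\R_+\uno$, then $a=\uno$ and $c=\theta\uno$. Otherwise $F$ is a $\beta$-face. By Theorem \ref{circulation} and Corollary \ref{facets}, $c$ corresponds to an integral circulation in $G$, and $a$ corresponds to a simple dicycle. Then $\theta$ is the least value of the circulation on this dicycle.
\end{proof}

List $\cS(A)$ as $a^1x\geq\alpha_1,\dots,a^Mx\geq\alpha_M$, in any order in which the boolean inequalities come first. For $c\in\R^n_+$, duality gives
\begin{equation}\label{dual}
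\tau(c)=\max\Big\{\sum_{j}\mu_j\alpha_j:\ \sum_j\mu_ja^j=c,\ \mu\geq0\Big\}.
\end{equation}

\begin{theorem}\label{lex}
For every circular matrix $A$ and every $c\in\Z^n_+$, the lexicographically largest optimal solution $\mu$ of (\ref{dual}) is integral, and the vectors $a^j$ with $\mu_j>0$ are linearly independent. In particular, $\cS(A)$ is TDI.
\end{theorem}

\begin{proof}
The vectors $a^j$ are nonnegative and nonzero, so the feasible region of (\ref{dual}) is a polytope. The lexicographically largest optimal solution is one of its vertices, which gives the linear independence. We prove integrality by induction on $\uno c$. The case $c=0$ is clear.

Let $c\neq0$ and $F=F(c)$. For any objective in $\cN(F)$, a feasible dual solution is optimal if and only if it uses only inequalities that are tight on $F$. Let $j$ be the first index of such an inequality. By the choice of the order, Lemma \ref{step} applies to it and gives a positive integer $\theta$. Every optimal solution for $c$ satisfies $\mu_1=\dots=\mu_{j-1}=0$ and $\mu_j\leq\theta$.

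The vector $c'=c-\theta a^j$ is integral and belongs to $\cN(F)$. By the optimality criterion, the optimal solutions for $c$ with $\mu_j=\theta$ are exactly the vectors $\mu'+\theta e^j$ with $\mu'$ optimal for $c'$. The induction hypothesis for $c'$ completes the proof.
\end{proof}

We can now add the upper bounds and compute the dual solution.

\begin{theorem}\label{tdi}
For every circular matrix $A$, the system $\cS(A)$ together with $x\leq\uno$ is a TDI description of $Q(A)$. Given $A$ and $c\in\Z^n$, an integral optimal dual solution with at most $n$ nonzero entries can be found in polynomial time.
\end{theorem}

\begin{proof}
Split $c=c^+-c^-$ into its positive and negative parts. Take an optimal cover for $c^+$ and add to it every $i$ with $c_i<0$. The resulting cover has $c$-cost $\tau(c^+)-\uno c^-$. An integral optimal solution of (\ref{dual}) for $c^+$, together with the multipliers $c^-_i$ on the inequalities $-x_i\geq-1$, is a dual solution of the same value. Since this holds for every $c\in\Z^n$, the system describes $Q(A)$ and is TDI.

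For the algorithm, first let $c\geq0$. By Lemma \ref{slices}, $\tau(c)$ is found by solving linear programs over $P_1,\dots,P_n$. For $t>0$ and $ax\geq\alpha$ in $\cS(A)$, the conditions
\[
c-ta\geq0\qquad\text{and}\qquad\tau(c-ta)=\tau(c)-t\alpha
\]
hold if and only if the inequality is tight on $F(c)$ and $c-ta\in\cN(F(c))$. By Lemma \ref{step}, testing $t=1$ finds a tight boolean inequality if there is one. If there is none and $c$ is a multiple of $\uno$, we finish with the rank inequality. Otherwise $F(c)$ is a $\beta$-face. Linear programming then gives $\beta$, $x^0$ and $x^1$, and any simple dicycle of $G$ gives a tight inequality of $\cS(A)$.

Having chosen the inequality, we find the integer $\theta$ by binary search and replace $c$ by $c-\theta a$. The new vector is on the relative boundary of $\cN(F(c))$, so the dimension of the optimal face increases. We reach the zero vector after at most $n-\dim F(c)$ rounds.

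For general $c$ we apply this procedure to $c^+$. The dimension of $F(c^+)$ is at least the number of negative entries of $c$, so at most $n$ multipliers are nonzero in total.
\end{proof}

\section{The Set Covering Polyhedron of $C_n^k$}

In this section $A=C_n^k$. We determine which values of $r$ occur in (\ref{facetform}). The first assertion of the next lemma is due to \cite{BNTT1}. We derive it from Section 3, because the second assertion uses the same dicycle.

\begin{lemma}\label{tominor}
Let (\ref{facetform}) be a non boolean, non rank inequality of $\cS(C_n^k)$. Then $W$ is the set associated with a minor isomorphic to $C_{n'}^{k'}$, where
\begin{equation}\label{param}
n'=\beta k'+r,\qquad 1\leq r<k',\qquad\gcd(n',k')=1.
\end{equation}
Moreover, if $r\geq2$ then $\beta>n/k$.
\end{lemma}

\begin{proof}
We apply Section 3 to the facet $F$ defined by the inequality. The cone $K$ is then the ray spanned by $\chi^W$. Summing all the rows at $x^0$ gives $\beta\geq n/k$.

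We first show that $H$ has no forward short arc. Otherwise, take a dicycle through such an arc, and lift it to a walk from $v$ to $v+hn$. If the dicycle has no backward arc, the increase of $y^0$ shows that it has $h\beta$ row arcs. Then $hn>h\beta k\geq hn$, which is absurd. So the dicycle contains a forward short arc $(i,i+1)$, followed by $m\geq0$ row arcs, followed by a backward arc $(j+1,j)$ with $j=i+mk$. Hence
\[
y^0(j+1)=y^0(i)+m\leq y^0(j).
\]
This gives $x^0_j=0$, although $j\in U$, a contradiction.

Let $\Gamma$ be a simple dicycle of $H$ through a backward arc. By Lemma \ref{cone}, its backward arcs give a nonzero $0,1$ vector in $K$, which must be $\chi^W$. Since $W\neq\Z_n$, the number $n'$ of row arcs of $\Gamma$ is positive. Deleting them leaves $n'$ disjoint backward paths, some of which may be single nodes. List the lifts of their node sets as intervals $[p_i,q_i]$, $i\in\Z$, with $q_i<p_{i+1}$ and $p_{i+n'}=p_i+n$.

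The row arcs of $\Gamma$ give an increasing bijection $p\mapsto p+k$ from the left ends to the right ends. So there is $k'\geq0$ with $p_i+k=q_{i+k'}$ for all $i$. Since $\Gamma$ is a single dicycle, $\gcd(n',k')=1$. The numbers $v_i=p_i-1$ satisfy (\ref{interlace}), and the intervals $(v_{i+k'},v_i+k]=[p_{i+k'},q_{i+k'})$ make up $W$.

Evaluating (\ref{rowsum}) at $x^0$ gives $n'=k'\beta+r$. Evaluating it at $x^1$, where no row is tight, gives $n'<k'(\beta+1)$. Thus (\ref{param}) holds, and Lemma \ref{minors} provides the minor.

Finally, suppose that $\beta=n/k$. All rows are then tight on $P_\beta$, so $x_i=x_{i+k}$ there. Along $\Gamma$, the residue modulo $k$ is preserved by row arcs and drops by one on backward arcs. Hence $W$ contains a set $W'$ with exactly one element of each residue class. We have $x(W')=1$ on $P_\beta$, so $\chi^{W'}\in K$. Therefore $W'=W$ and $r=x^0(W)=1$.
\end{proof}

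For $r=1$, the inequality in Lemma \ref{tominor} is the minor inequality (\ref{minorineq}). To produce facets with larger $r$, we use total dual integrality.

\begin{lemma}\label{tofacet}
Let $W$ be associated with a minor of $C_n^k$ isomorphic to $C_{n'}^{k'}$, where (\ref{param}) holds and $\beta>n/k$. Then (\ref{facetform}) belongs to $\cS(C_n^k)$, and $\emptyset\neq W\neq\Z_n$.
\end{lemma}

\begin{proof}
Let $V$ be the column set of the minor. The set $W$ avoids $V$, and (\ref{rowsum}) gives $|W|=n'k-k'n>0$. Put $c=r\uno+\chi^W$. Again by (\ref{rowsum}),
\begin{equation}\label{slack}
\begin{aligned}
cx-r(\beta+1)&=x(W)+r(\uno x-\beta-1)\\
&=\sum_{v\in V}\big(x(C^{v+1})-1\big)+(k'-r)(\beta-\uno x).
\end{aligned}
\end{equation}
The first expression is nonnegative for covers of size at least $\beta+1$, and the second for all other covers. So (\ref{facetform}) is valid.

The points $u=\uno/k$ and $z=\chi^V/k'$ belong to $P$, and $\uno u<\beta<\uno z<\beta+1$. Let $w^0$ be the point of the open segment between them with coordinate sum $\beta$. Let $w^1$ be the multiple of $z$ with coordinate sum $\beta+1$. Both belong to $Q^+(C_n^k)$ by Lemma \ref{slices}. The rows $C^{v+1}$, $v\in V$, are tight at $w^0$, and $w^1(W)=0$. By (\ref{slack}), $\tau(c)=r(\beta+1)$ and $w^0,w^1\in F(c)$.

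Take an integral optimal solution of (\ref{dual}), and any inequality that it uses. This inequality is tight at $w^0$ and at $w^1$, so it is not the rank inequality. It is not boolean either, because $w^0$ is positive and no row is tight at $w^1$. By Lemma \ref{tominor}, it comes from a minor with data $\tilde n,\tilde k,\tilde r,\tilde\beta,\tilde W$. Its facet is a $\tilde\beta$-face containing $w^0$ and $w^1$, so $\tilde\beta=\beta$.

Apply (\ref{slack}) to this second minor. At $w^1$ it gives $z(\tilde W)=0$. At $w^0$ it shows that the $\tilde n$ rows of that minor are tight at $w^0$, and hence at $z$. Now (\ref{rowsum}), evaluated at $z$, gives $\tilde n/\tilde k=n'/k'$. Both fractions are in lowest terms, so $\tilde r=r$.

Thus every inequality used has right hand side $r(\beta+1)=\tau(c)$. Since the multipliers are integers, exactly one inequality is used, with multiplier $1$. It must be (\ref{facetform}).
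\end{proof}

We can now prove the classification announced in the introduction.

\begin{theorem}\label{range}
Let $2\leq k\leq n-1$ and $s=\lfloor n/k\rfloor$. The following are equivalent:
\begin{enumerate}
\item The boolean, rank and minor inequalities describe $Q(C_n^k)$.
\item They form a TDI description of $Q(C_n^k)$.
\item $4n<(k+1)(3s+5)$.
\end{enumerate}
More generally, for $r\geq2$, the polyhedron $Q(C_n^k)$ has a facet whose coefficients take exactly the two values $r$ and $r+1$ if and only if
\begin{equation}\label{threshold}
(k+1)\big((r+1)s+2r+1\big)\leq(r+2)n.
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=(s+1)(k+1)-n>0$. Then (\ref{threshold}) can be written as
\begin{equation}\label{delta}
(r+1)\delta+r(k+1)\leq n.
\end{equation}

Suppose that a facet with coefficients $r\geq2$ and $r+1$ exists. By Theorem \ref{tdi} it belongs to $\cS(C_n^k)$, so Lemma \ref{tominor} gives a minor with $k'\geq r+1$ and $n'\geq(s+1)k'+r$. By Lemma \ref{minors}, $(k+1)n'\leq(k'+1)n$. Hence $k'\delta+r(k+1)\leq n$, which implies (\ref{delta}).

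Conversely, assume (\ref{threshold}), and take $\beta=s+1$, $k'=r+1$ and $n'=\beta k'+r$. These numbers satisfy (\ref{param}), and $n'/k'>\beta>n/k$. Condition (\ref{threshold}) says that $(k+1)n'\leq(k'+1)n$. So the minor exists by Lemma \ref{minors}, and it gives the required facet by Lemma \ref{tofacet} and Remark \ref{bounded}.

Item 3 says that (\ref{delta}) fails for $r=2$. It then fails for every $r\geq2$, because its left hand side increases with $r$. In that case, Lemma \ref{tominor} shows that $\cS(C_n^k)$ consists of boolean, rank and minor inequalities. Adding valid inequalities to a system preserves total dual integrality, so item 2 follows from Theorem \ref{tdi}. Item 2 implies item 1. Finally, if item 3 fails, then $Q(C_n^k)$ has a facet with coefficients $2$ and $3$. As $Q(C_n^k)$ is full dimensional, item 1 fails too.
\end{proof}

For $n=sk$, the rank inequality is the sum of $s$ rows and can be omitted. We obtain the following extension of the main theorem of \cite{BNT2}.

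\begin{corollary}
Let $s,k\geq2$. The boolean and minor inequalities describe $Q(C_{sk}^k)$ if and only if $(s-5)k<3s+5$, and they are then TDI. This holds for every $k$ if and only if $s\leq5$. For $s=6$ it holds if and only if $k\leq22$.
\end{corollary}

The matrix $C_{59}^4$ of \cite{TT} violates item 3 of Theorem \ref{range}. A smaller example is $C_{34}^7$. Its even columns carry a minor isomorphic to $C_{17}^3$, which gives the facet
\[
2\sum_{i\text{ even}}x_i+3\sum_{i\text{ odd}}x_i\geq12.
\]

Closed neighbourhoods in a circular interval graph are cyclic intervals. Theorem \ref{tdi} therefore also gives a TDI description of the dominating set polytopes of these graphs, which were the motivation of \cite{BNTT1}.

Finally, the right hand side $\uno$ is essential in Theorem \ref{lex}. The polyhedron $\{x\in\R^3_+:C_3^2x\geq2\cdot\uno\}$ is integral, and each of its facets has right hand side $0$ or $2$. The minimum of $\uno x$ over it is $3$, so its facets do not form a TDI system.

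\end{document}
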